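\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\att}{\mathcal{A}}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\Rep}[1]{\mathrm{Rep}\langle #1\rangle}
\newcommand{\WEM}{\mathrm{WEM}}
\newcommand{\alg}[1]{\mathsf{#1}}
\newcommand{\partitle}[1]{\smallskip\par\noindent\textbf{#1.}\ }

\title{The Complexity of Computing an Optimal Repair\\
for Hard and Soft Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the repair of a relation with weighted tuples under a fixed
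schema in which some functional dependencies are hard and others are
soft. A repair must satisfy the hard dependencies. It pays for every
deleted tuple, and for every remaining pair of tuples that violates a
soft dependency. We classify all such schemas, for every choice of
nonnegative rational penalties. Finding a cheapest repair is solvable
in polynomial time, or is strongly NP-hard, or is polynomial-time
equivalent to maximum-weight exact matching in bipartite graphs. The
last case arises only when both kinds of dependencies are present. In
particular, we obtain the dichotomy for soft functional dependencies
that was left open by Carmeli, Grohe, Kimelfeld, Livshits and Tibi. The
classification extends to every nonnegative penalty that depends only on
the set of attributes where two tuples agree. For a schema given by its
dependencies, the class can be determined in polynomial time.
\end{abstract}

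\noindent\textbf{Keywords:} Inconsistent Databases; Optimal Repairs;
Soft Constraints; Functional Dependencies; Exact Matching

\section{Preliminaries}\label{sec:prelim}

This section defines the repair problem and the parameters of a schema
that determine its complexity.

\subsection{Instances}
We work with a single relation over a finite set $\att$ of attributes.
A \emph{fact} assigns to each attribute a constant from an infinite
domain. An \emph{instance} $I$ is a finite set of facts, where each fact
$f$ has a rational \emph{weight} $w(f)$. We write $w(J)$ for the total
weight of $J\subseteq I$. Duplicate tuples can be modeled by adding an
identifier attribute.

The \emph{agree set} $\ag(f,g)$ of two distinct facts is the set of
attributes in which they have the same value. It is a proper subset of
$\att$. For $Z\subseteq\att$, the \emph{$Z$-groups} of $I$ are the
classes of the partition of $I$ by the values in $Z$.

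\subsection{Hard and Soft Dependencies}
A \emph{functional dependency} (FD) has the form $X\to Y$ with
$X,Y\subseteq\att$. Two facts \emph{violate} it if their agree set
contains $X$ and does not contain $Y$.

A \emph{schema} is a triple $\Sigma=(\att,\Delta,p)$. Here $\Delta$ is a
set of FDs, called \emph{hard}, and $p$ assigns a nonnegative rational
\emph{penalty} to every proper subset of $\att$. A set
$S\subseteq\att$ is \emph{closed} if $X\subseteq S$ implies
$Y\subseteq S$ for every $X\to Y$ in $\Delta$. The smallest closed
superset of $S$ is denoted by $S^+$. Two facts \emph{conflict} if they
violate a hard FD, that is, if their agree set is not closed. A set of
facts without conflicts is \emph{consistent}.

A \emph{soft FD} is an FD with a positive rational penalty $\omega$. A
set of soft FDs defines the function $p$ in which $p(S)$ is the total
penalty of the soft FDs $X\to Y$ with $X\subseteq S$ and
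$Y\not\subseteq S$. In the same way, $p$ can represent any set of soft
constraints on two tuples that are Boolean combinations of comparisons
$f[A]=g[A]$. Table~\ref{tab:schemas} lists five schemas that serve as
examples.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Specific schemas over $\att=\{A,B,C\}$. The soft FDs in each row
have positive penalties $\omega_1,\omega_2,\dots$, in the order listed.
The last column follows from Theorem~\ref{thm:main}.}
\label{tab:schemas}
\smallskip
\begin{tabular}{c|c|c|l}
Schema & Hard FDs & Soft FDs & Complexity\\\hline
$\Sigma_1$ & none & $A\to B$, $A\to C$ & NP-hard\\
$\Sigma_2$ & none & $A\to B$, $B\to A$ & NP-hard\\
$\Sigma_3$ & none & $\emptyset\to A$, $B\to C$ & NP-hard\\
$\Sigma_4$ & none & $A\to B$, $B\to A$, $AB\to C$ &
  polynomial if $\omega_3\ge\omega_1+\omega_2$,\\
 & & & NP-hard otherwise\\
$\Sigma_5$ & $A\to B$, $B\to A$ & $\emptyset\to A$ &
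  weighted exact matching\\\hline
\end{tabular}
\end{table}

\subsection{Repairs}
For a consistent set $J\subseteq I$, define
\[
\pen(J)=\sum_{\{f,g\}\subseteq J,\ f\ne g}p(\ag(f,g)),\qquad
\cost(J)=w(I\setminus J)+\pen(J).
\]
An \emph{optimal repair} of $I$ is a consistent subset of minimum cost.
Equivalently, it maximizes $\gain(J)=w(J)-\pen(J)$. For a fixed schema
$\Sigma$, the problem $\Rep{\Sigma}$ is to find an optimal repair of a
given instance. With $p=0$ and unit weights, optimal repairs are the
cardinality repairs studied in~\cite{LK}. With $\Delta=\emptyset$ and $p$
defined by soft FDs, this is the soft repairing problem
of~\cite{DIKRR,CGKLT}.

We allow weights of either sign. This does not affect the complexity:
since $p\ge0$, facts of nonpositive weight can be discarded in advance.
Weights are \emph{unary} if their numerators and a common denominator are
written in unary. \emph{Strong} NP-hardness means NP-hardness for unary
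weights.

\subsection{Relevant Sets}
Define the \emph{coefficient} $c(Z)$ of each closed set $Z\ne\att$, by
induction on $|Z|$, through the equations
\[
p(S)=\sum_{Z\subseteq S,\ Z\text{ closed}}c(Z)
\qquad\text{for all closed }S\ne\att .
\]
This is M\"obius inversion over the closed sets. Every consistent $J$
then satisfies
\begin{equation}\label{eq:groups}
\pen(J)=\sum_{Z\ne\att\text{ closed}}c(Z)
\sum_{G\text{ a $Z$-group}}\binom{|J\cap G|}{2}.
\end{equation}
If $p$ is defined by soft FDs, then
\begin{equation}\label{eq:coef}
c(Z)=\sum_{X^+=Z}\omega(X\to Y)\;-\sum_{(X\cup Y)^+=Z}\omega(X\to Y),
\end{equation}
where both sums range over the soft FDs. Indeed, a closed set contains
$X$ exactly when it contains $X^+$.

Suppose that $\emptyset$ is closed. The following sets are called
\emph{relevant}.
\begin{itemize}
\item A nonempty closed set $Z\ne\att$ is \emph{positive} if $c(Z)>0$,
and \emph{negative} if $c(Z)<0$.
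\item A \emph{hard set} is an inclusion-minimal set that is not closed.
Equivalently, it is a minimal left-hand side of a nontrivial FD of
$\Delta$. A hard set $X$ is a \emph{key} if $X^+=\att$, and is
\emph{loose} otherwise.
\end{itemize}
An inclusion-minimal relevant set is \emph{basic}. The next lemma is
immediate from the definitions, and we use it throughout.

\begin{lemma}\label{lem:basic}
Suppose that $\emptyset$ is closed. If $S\ne\att$ contains no relevant
set, then $S$ is closed and $p(S)=p(\emptyset)$. This applies to every
proper subset of a basic set. If $W$ is basic and closed, then
$p(W)=p(\emptyset)+c(W)$.
\end{lemma}

\section{Main Result}\label{sec:main}

Our classification simplifies the schema step by step. For
$Y\subseteq\att$, let $\Sigma/Y$ be the schema over $\att\setminus Y$
whose hard FDs are those of $\Delta$ with the attributes of $Y$ erased,
and whose penalty function is $S\mapsto p(S\cup Y)$. On a set of facts
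that all agree on $Y$, the schemas $\Sigma$ and $\Sigma/Y$ define the
same conflicts and the same penalties.

\partitle{Simplification 1}
If $\emptyset$ is closed and an attribute $A$ belongs to every relevant
set, pass to $\Sigma/\{A\}$.

\partitle{Simplification 2}
If $\emptyset$ is not closed, pass to $\Sigma/\emptyset^+$.

\partitle{Simplification 3}
If $\emptyset$ is closed and the basic sets are exactly two loose sets
$X_1,X_2$ with $X_1^+=X_2^+$, pass to $\Sigma/X_1^+$.

\medskip
The process stops when it reaches a \emph{flow schema}. This is a schema
in which $\emptyset$ is closed, every relevant set is positive or a key,
and no three relevant sets are pairwise incomparable under inclusion. A
schema without attributes counts as a flow schema.

One of the outcomes refers to the weighted bipartite version of the exact
matching problem of Papadimitriou and Yannakakis~\cite{PY}, which we
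denote by $\WEM$. Its input is a number $r$ and a simple bipartite graph
whose edges are colored red or blue and have integer weights, written in
binary. The goal is to find a heaviest perfect matching among those with
exactly $r$ red edges, or to report that there is none.

\begin{figure}[t]
\hrule\smallskip
\centerline{\textbf{Algorithm} $\alg{Classify}(\Sigma)$}
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\STATE $\mathit{answer}:=\textsf{easy}$
\WHILE{$\Sigma$ is not a flow schema}
\IF{no simplification applies to $\Sigma$}
\STATE \textbf{return} \textsf{hard}
\ENDIF
\STATE take the first simplification that applies
\IF{it is Simplification 3 and $p(\emptyset)>0$}
\STATE $\mathit{answer}:=\textsf{matching}$
\ENDIF
\STATE replace $\Sigma$ by the result of the simplification
\ENDWHILE
\STATE \textbf{return} $\mathit{answer}$
\end{algorithmic}
\smallskip\hrule
\caption{Determining the complexity of $\Rep{\Sigma}$}\label{fig:classify}
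\end{figure}

Figure~\ref{fig:classify} shows the resulting test. Every iteration
removes an attribute, so the test terminates.

\begin{theorem}\label{thm:main}
Let $\Sigma=(\att,\Delta,p)$ be a schema, where $p\ge0$.
\begin{enumerate}
\item If $\alg{Classify}(\Sigma)$ returns \textup{\textsf{easy}}, then
$\Rep{\Sigma}$ is solvable in polynomial time.
\item If it returns \textup{\textsf{matching}}, then $\Rep{\Sigma}$ and
$\WEM$ are equivalent under polynomial-time Turing reductions.
\item If it returns \textup{\textsf{hard}}, then $\Rep{\Sigma}$ is
strongly NP-hard, already for positive weights.
\end{enumerate}
If $\Sigma$ is given as a list of hard and soft FDs, then
$\alg{Classify}$ runs in time polynomial in the size of this description.
\end{theorem}

We do not determine the complexity of $\WEM$ itself. For unary weights,
the randomized algorithm of Mulmuley, Vazirani and Vazirani~\cite{MVV}
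turns the theorem into a dichotomy.

\begin{corollary}\label{cor:unary}
For unary weights, $\Rep{\Sigma}$ is NP-hard if $\alg{Classify}(\Sigma)$
returns \textup{\textsf{hard}}, and is solvable in randomized polynomial
time otherwise.
\end{corollary}

Without hard FDs the second case does not occur, and the criterion can
be stated directly.

\begin{corollary}[Dichotomy for soft constraints]\label{cor:soft}
Let $\Delta=\emptyset$. Start with the family of all sets
$\emptyset\ne Z\subsetneq\att$ with $c(Z)\ne0$. As long as some member is
contained in all the others, delete it. If all remaining members have
positive coefficients and no three of them are pairwise incomparable,
then $\Rep{\Sigma}$ is solvable in polynomial time. Otherwise it is
strongly NP-hard.
\end{corollary}

\begin{example}
We apply~\eqref{eq:coef} to Table~\ref{tab:schemas}. In $\Sigma_1$, the
set $A$ is deleted and the negative sets $AB$ and $AC$ remain. In
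$\Sigma_2$ and $\Sigma_3$ nothing is deleted, and there is a negative
set, namely $AB$ and $A$, respectively. So these three schemas are hard.

In $\Sigma_4$ we have $c(A)=\omega_1$, $c(B)=\omega_2$ and
$c(AB)=\omega_3-\omega_1-\omega_2$. Thus the complexity is not determined
by the FDs alone, and it changes at $\omega_3=\omega_1+\omega_2$.

In $\Sigma_5$ the basic sets are the loose sets $A$ and $B$, both with
closure $AB$, and $p(\emptyset)=\omega_1>0$. Simplification~3 leads to a
flow schema, so $\Rep{\Sigma_5}$ is equivalent to $\WEM$.
\end{example}

For $p=0$, the simplifications come from the dichotomy of Livshits and
Kimelfeld~\cite{LK}. We use the closure-based form of Livshits, Kimelfeld
and Roy~\cite{LKR}, who extended that dichotomy to weighted facts and
proved APX-hardness. Their lower bounds hold for unit weights, whereas
ours use the weights of the facts.

For soft FDs, Carmeli et al.~\cite{CGKLT} gave a dynamic program for a
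single FD and for certain nested sets of FDs, and a minimum-cost flow
algorithm for $\{A\to B,B\to A\}$ over two attributes. They asked for a
full dichotomy, and named $\Sigma_1$, $\Sigma_2$ and $\Sigma_3$ as the
simplest open cases. Corollary~\ref{cor:soft} answers this question. Our
algorithm for flow schemas extends their network. Once the penalty is
written as in~\eqref{eq:groups}, it is the standard construction for
convex costs on two laminar families (see~\cite{Murota}).

The remaining sections prove the theorem and its corollaries.

\section{Finding an Optimal Repair}\label{sec:alg}

The algorithm $\alg{FindRep}$ in Figure~\ref{fig:findrep} handles the
schemas for which $\alg{Classify}$ does not return \textsf{hard}. It
follows the same sequence of simplifications and uses two subroutines.

\begin{figure}[t]
\hrule\smallskip
\centerline{\textbf{Algorithm} $\alg{FindRep}(\Sigma,I,w)$}
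\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\IF{$\Sigma$ is a flow schema}
\STATE \textbf{return} $\alg{Flow}(\Sigma,I,w)$
\ENDIF
\STATE take the first simplification that applies, and let $\Sigma/Y$ be
its result
\IF{it is Simplification 2}
\STATE \textbf{return} a set of largest gain among $\emptyset$ and
$\alg{FindRep}(\Sigma/Y,G,w)$, over all $Y$-groups $G$
\ENDIF
\STATE $a:=p(\emptyset)$
\FORALL{$Y$-groups $G$ and $t\in\{0,\dots,|I|\}$}
\STATE $K_{G,t}:=\alg{FindRep}(\Sigma/Y,\,G,\,w-at)$
\ENDFOR
\STATE \textbf{return} $\alg{Select}$ applied to the sets $K_{G,t}$
\end{algorithmic}
\smallskip\hrule
\caption{Finding an optimal repair. The weight function $w-at$ lowers the
weight of every fact by $at$.}\label{fig:findrep}
\end{figure}

The subroutine $\alg{Flow}$ partitions the relevant sets into two chains,
possibly empty, as Dilworth's theorem allows. Each chain
$Z_1\subsetneq\dots\subsetneq Z_\ell$ defines a rooted tree. The nodes at
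depth $i$ are the $Z_i$-groups, the root is $I$, and each node is a child
of the node one level up that contains it. The first tree is directed
away from its root, which is the source. The second is directed towards
its root, which is the sink.

The arc between a $Z$-group and its parent has capacity one and cost zero
if $Z$ is a key. If $Z$ is positive, sending $x$ units through this arc
costs $c(Z)\binom x2$. Each fact $f$ adds an arc of capacity one and cost
$-w(f)$, from the deepest node that contains $f$ in the first tree to the
deepest such node in the second. For $m=0,\dots,|I|$, the subroutine
finds a cheapest integral flow of value $m$, if one exists, and takes the
facts whose arcs are used. It returns the best of these sets. (If there
are no attributes, the instance has at most one fact and is solved
directly.)

The subroutine $\alg{Select}$ combines the sets $K_{G,t}$, which we call
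the \emph{candidates} of $G$. A \emph{selection} consists of at most one
candidate from each $Y$-group. Under Simplification~3, we further require
that any two of the groups used differ on $X_1$ and differ on $X_2$. The
\emph{value} of a candidate $K$ is $v(K)=\gain(K)+a\binom{|K|}2$. The
\emph{score} of a selection whose candidates have $m$ facts in total is
\begin{equation}\label{eq:score}
\sum_{K\text{ selected}}v(K)-a\binom m2 .
\end{equation}
The subroutine returns the union of a selection of maximum score.

\section{Tractability Side}\label{sec:tract}

We first verify the branches of $\alg{FindRep}$, and then show how to
implement $\alg{Select}$.

\begin{lemma}\label{lem:flow}
For a flow schema, $\alg{Flow}$ finds an optimal repair in polynomial
time.
\end{lemma}
\begin{proof}
A set that is not closed contains a hard set, and all hard sets are keys.
So $J$ is consistent exactly when it has at most one fact in each group
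of each key.

An integral flow is determined by the set $J$ of facts whose arcs it
uses, and the arc between a group $G$ and its parent carries $|J\cap G|$
units. Hence the integral flows of value $m$ correspond to the consistent
sets of size $m$. By~\eqref{eq:groups}, the cost of the flow is
$\cost(J)-w(I)-p(\emptyset)\binom m2$. A cheapest flow of value $m$
therefore gives a cheapest consistent set of size $m$.

For positive $Z$, an arc with cost $c(Z)\binom x2$ can be replaced by
$|I|$ parallel unit arcs with the increasing costs $0,c(Z),2c(Z),\dots$.
This leaves an ordinary minimum-cost flow problem in an acyclic network,
which is solvable in polynomial time~\cite{EK}.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $\alg{FindRep}$ applies a simplification and that its
recursive calls return optimal repairs. Then it returns an optimal repair
of $I$.
\end{lemma}
\begin{proof}
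Under Simplification~2, every consistent set lies within one
$\emptyset^+$-group, and the claim follows.

For the other two simplifications, consider facts $f$ and $g$ from
different $Y$-groups. Under Simplification~1, their agree set misses $A$,
so it contains no relevant set. Under Simplification~3, they conflict if
they agree on $X_1$ or on $X_2$, because both sets have closure $Y$.
Otherwise their agree set contains no basic set, and again it contains no
relevant set.

By Lemma~\ref{lem:basic}, the consistent sets are thus the unions
$J=\bigcup_G J_G$ of consistent sets $J_G\subseteq G$, taken over a family
of groups that a selection may use. Each pair of facts from different
groups of such a family has penalty $a$. Therefore
\[
\gain(J)=\sum_G\gain(J_G)
-a\left(\binom{|J|}2-\sum_G\binom{|J_G|}2\right).
\]
In particular, the union of a selection is consistent, and its gain is
the score~\eqref{eq:score}.

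It remains to show that some optimal repair is the union of a selection.
Let $J=\bigcup_GJ_G$ be optimal. Fix one group $G$ of its family and put
$t=|J\setminus G|$. If $J_G$ is replaced by a consistent $K\subseteq G$,
the result is consistent and has gain
\[
\gain(J\setminus G)+\gain(K)-at|K| .
\]
The candidate $K_{G,t}$ maximizes this expression, so replacing $J_G$ by
$K_{G,t}$ preserves optimality. The parts in the other groups are not
changed. We treat the groups of the family one after another, recomputing
$t$ each time. At the end, every part is a candidate.
\end{proof}

\begin{lemma}\label{lem:select}
$\alg{Select}$ can be implemented in polynomial time under
Simplification~1, and under Simplification~3 when $a=0$. Under
Simplification~3 with $a>0$, it can be implemented in polynomial time
with an oracle for $\WEM$.
\end{lemma}
\begin{proof}
It suffices to maximize $\sum v(K)$ separately for each total size
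$m\le|I|$. Under Simplification~1, this is done by a dynamic program that
scans the groups and stores the best value for each total size.

Under Simplification~3, form a bipartite multigraph whose two sides are
the $X_1$-values and the $X_2$-values of $I$. A candidate $K$ of a group
$G$ becomes an edge between the two values of $G$, with size $|K|$ and
value $v(K)$. The selections are exactly the matchings. If $a=0$, the
score is the total value, and a maximum-weight matching is optimal.

If $a>0$, we need a matching of maximum value among those of total size
$m$. Add to each side as many dummy nodes as there are original nodes on
the other side. Join every two nodes from opposite sides, at least one of
which is a dummy, by an edge of size and value zero. Every matching of
the original graph extends to a perfect matching by these edges.

Next, replace each edge of size $s$ by a path of $2s+3$ edges. The graph
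becomes simple and stays bipartite. A perfect matching uses either all
the odd-numbered edges of such a path, which corresponds to taking the
original edge, or all the even-numbered ones. Color $s$ of the
odd-numbered edges red and all other edges blue. Put the value of the
original edge on the first edge of the path, and zero on the rest. After
clearing denominators, we have an instance of $\WEM$ with $r=m$.
\end{proof}

\section{Hardness Side}\label{sec:hard}

The penalties are fixed by the schema, so a reduction cannot enlarge them
in order to enforce a condition. It can, however, use the weights to add
any linear function to the cost. We use this freedom to complete the
quadratic terms of the penalty to nonnegative expressions whose zeros
encode the desired condition.

In this section we also use \emph{signed schemas}, in which $p$ may take
negative values. The definitions of Section~\ref{sec:prelim} apply to
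them unchanged, and weights may have either sign. Except in
Lemma~\ref{lem:lift}, we assume that $\emptyset$ is closed. A
\emph{packing set} is a relevant set that is positive or hard.

\subsection{Building Blocks}\label{sec:blocks}

\partitle{Layouts and clones}
Let $U,V\subseteq\att$ be incomparable. The \emph{$(U,V)$-layout} of a
simple bipartite graph has one fact for each edge $(u,v)$. This fact has
a fixed constant in the attributes of $U\cap V$, the value $u$ in
$U\setminus V$, the value $v$ in $V\setminus U$, and fresh constants
elsewhere. The agree set of two such facts is $U$ if their edges share the
left node, $V$ if they share the right node, and $U\cap V$ otherwise.

For $T\subsetneq\att$, a \emph{clone of $f$ over $T$} is a new fact that
equals $f$ on $T$ and has fresh constants elsewhere. Its agree set with
$f$ is $T$, and its agree set with any other existing fact $g$ is
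$T\cap\ag(f,g)$. To \emph{expand $f$ into a bundle of size $s$ over $T$}
is to add $s-1$ such clones. Any two facts of the bundle have agree set
$T$. If $T\supseteq U\cup V$, expanding the facts of a $(U,V)$-layout does
not change the agree sets between facts of different edges.

\partitle{Energies}
An \emph{energy} on a set $I$ of facts is a function on its consistent
subsets of the form $E(J)=\pen(J)+\alpha-w(J)$, for some constant $\alpha$
and some weights $w$. That is, $E$ is the penalty plus an affine function
of the indicator vector of $J$. Under the weights $w$, energy and cost
differ by a constant, so an optimal repair minimizes $E$. It therefore
suffices for a reduction to specify the facts and an energy.

For $G\subseteq I$, write $n_G=|J\cap G|$. Suppose that the penalty has a
summand $\beta\binom{n_G}2$. By adding an affine function, we can turn it
into one of the following nonnegative terms.
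\begin{itemize}
\item For $\beta>0$, the \emph{target term} $\frac\beta2(n_G-t)^2$, for
any integer $t$. It vanishes exactly when $n_G=t$.
\item For $\beta<0$, the \emph{all-or-none term}
$\frac{|\beta|}2\,n_G(|G|-n_G)$. It vanishes exactly when $J$ contains all
of $G$ or none of it.
\end{itemize}
Next, suppose that $p(\emptyset)=0$, that $W$ is a basic packing set, and
that any two facts of $G$ have agree set $W$. The \emph{unit term} of $G$
is the target term $\frac{p(W)}2(n_G-1)^2$ if $W$ is positive, and is
$1-n_G$ if $W$ is hard. In both cases it accounts for the penalty inside
$G$, is nonnegative on consistent sets, and vanishes exactly when $n_G=1$.

The last kind of term forces a choice between conflicting bundles.

\begin{lemma}\label{lem:choice}
Let $B_1,\dots,B_k$ be disjoint nonempty consistent sets such that facts
from different sets conflict. Let $\beta$ be rational and let $\kappa>0$.
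By adding an affine function, $\beta\sum_i\binom{n_{B_i}}2$ can be turned
into a \emph{choice term} with the following property. For consistent $J$,
it is zero if $J\cap\bigcup_iB_i$ is one of the sets $B_i$, and is at least
$\kappa$ otherwise.
\end{lemma}
\begin{proof}
Put $s_i=|B_i|$, $n_i=n_{B_i}$ and $s=\max_is_i$. Fix one fact in each
$B_i$, called its \emph{leader}, and let $y_i\in\{0,1\}$ indicate whether
the leader is in $J$. Take
\[
\beta\sum_i\left(\binom{n_i}2-\binom{s_i}2y_i\right)
+(\kappa+|\beta|s^2)\,L,
\qquad
L=s\Bigl(1-\sum_iy_i\Bigr)+\sum_i(s_iy_i-n_i).
\]
For consistent $J$, the set $J\cap\bigcup_iB_i$ lies within one $B_i$. If
$y_i=1$ then $L=s_i-n_i$, and if $y_i=0$ then $L=s-n_i\ge1$. If
$B_i\subseteq J$, both summands vanish. Otherwise $L\ge1$, while the first
summand has absolute value at most $|\beta|s^2$.
\end{proof}

We take $\kappa=1$ unless stated otherwise.

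\subsection{Hard Schemas}

We reduce from four NP-complete problems:
\begin{itemize}
\item partitioning the edges of a tripartite graph into
triangles~\cite{Colbourn};
\item \emph{exact cover by triples}: given $m$ three-element subsets of a
set of $3q$ elements, decide whether $q$ of them partition the
set~\cite{GJ};
\item \emph{balanced partition}: given positive integers $s_1,\dots,s_k$,
$m$ and $b$ in unary, decide whether the $s_j$ can be divided into $m$
classes of sum $b$ each (this contains 3-Partition~\cite{GJ});
\item minimum bisection of a graph~\cite{GJS}.
\end{itemize}
In Lemmas~\ref{lem:three}--\ref{lem:bisect}, all weights are polynomially
bounded multiples of $1/(2D)$, where $D$ is a common denominator of the
values of $p$. The hardness is therefore strong.

The first construction uses the encoding of triangles from~\cite{LK}.

\begin{lemma}\label{lem:three}
Let $\Sigma$ be a signed schema with $p(\emptyset)=0$ and three distinct
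basic packing sets $W_1,W_2,W_3$. Then $\Rep{\Sigma}$ is strongly NP-hard.
\end{lemma}
\begin{proof}
Given a tripartite graph, create a fact for each triangle
$(v_1,v_2,v_3)$, where $v_i$ lies in the $i$th part. Its value in an
attribute $A$ is the tuple of those $v_i$ for which $A\notin W_i$. The
facts of two distinct triangles then have agree set
$\bigcap_{i:\,v_i\ne v_i'}W_i$.

If the triangles share an edge, this is the set $W_i$ of the part that
the edge misses. Otherwise it is a proper subset of a basic set, so it
causes no conflict and no penalty. Hence we obtain an energy by summing,
over all edges, the unit term of the set of triangles through that edge.
Its zeros are exactly the partitions of the edges into triangles.
\end{proof}

\begin{lemma}\label{lem:star}
Let $\Sigma$ be a signed schema with $p(\emptyset)=0$ and a basic packing
set $W$. Then $\Rep{\Sigma}$ is strongly NP-hard if there is
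\begin{enumerate}
\item[(a)] a basic negative set $Z$, or
\item[(b)] a loose set $X$ with $W\not\subseteq X^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case~(b), put $Z=X^+$. In both cases $Z$ is closed and incomparable
with $W$. For~(b), note that $Z\subseteq W$ would give $X=W$, since $W$ is
basic, contrary to $W\not\subseteq X^+$.

Given an instance of exact cover by triples, take the $(Z,W)$-layout of
its incidence graph, with the triples on the left. Let $B_j$ consist of
the three facts of triple $j$. Facts that share neither a triple nor an
element have agree set $Z\cap W\subsetneq W$, which causes no conflict and
no penalty. For each element, take the unit term of its facts.

In case~(a), the pairs inside $B_j$ have penalty $p(Z)<0$, and we take the
all-or-none term of $B_j$.

In case~(b), add a clone $d_j$ over $X$ of one fact of $B_j$. Its agree set
with each fact of $B_j$ is $X$, so it conflicts with all three. Its agree
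set with any other fact is $X\cap W\subsetneq W$. We take the choice term
of $B_j$ and $\{d_j\}$, with $\beta=p(Z)$.

In both cases the sum of the terms is a nonnegative energy. At a zero,
each $B_j$ is either contained in $J$ or disjoint from $J$, and each
element is covered once. Conversely, an exact cover gives a consistent
zero: take $B_j$ for its triples and, in case~(b), $d_j$ for the other
triples.
\end{proof}

\begin{lemma}\label{lem:switch}
Let $\Sigma$ be a signed schema with $p(\emptyset)=0$ and two distinct
basic positive sets $U,V$. Let $T\ne\att$ be a closed set that contains
$U\cup V$. Then $\Rep{\Sigma}$ is strongly NP-hard if one of the following
holds:
\begin{enumerate}
\item[(a)] $p(T)<p(U)+p(V)$;
\item[(b)] there is a closed $S$ with $U\cup V\subseteq S\subsetneq T$,
$p(S)>p(U)+p(V)$ and $p(S)>p(T)$;
\item[(c)] there is a set $S$ that is not closed, with
$U\cup V\subseteq S\subsetneq T$.
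\end{enumerate}
\end{lemma}
\begin{proof}
We reduce from exact cover by triples. Take the incidence graph with the
triples on the left, and add a right node $z$ adjacent to every triple.
Form the $(U,V)$-layout. For each triple $j$, turn the fact $f$ of the edge
$(j,z)$ into a set $D_j$ as follows.

In case~(a), expand $f$ into a bundle of size $3$ over $T$, and put $N=0$.
In cases~(b) and~(c), let $f'$ be a clone of $f$ over $S$. Expand $f$ and
$f'$ into bundles over $T$ of sizes $N$ and $N+3$, for a constant $N\ge1$
chosen below. Facts from different bundles of $D_j$ have agree set $S$.

Identify each node with the set of facts of its edges. The penalty is
\[
p(U)\sum_{u\text{ left}}\binom{n_u}2
+p(V)\sum_{v\text{ right}}\binom{n_v}2+\sum_jR_j ,
\]
where $R_j$ is the sum of $p(\ag(g,g'))-p(U)-p(V)$ over the pairs in
$J\cap D_j$. We claim that an affine function turns $R_j$ into a
nonnegative term that vanishes on exactly two consistent subsets of $D_j$,
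of sizes $N$ and $N+3$.

In case~(a), the all-or-none term has this property. In case~(c), take
$N=1$ and the choice term of the two bundles.

In case~(b), put $\beta=p(S)-p(U)-p(V)>0$ and $\gamma=p(S)-p(T)>0$, and
choose $N$ with $\gamma(N-1)>2\beta$. Let $x$ and $y$ be the numbers of
facts taken from the two bundles. Then
$R_j=\beta\binom{x+y}2-\gamma\binom x2-\gamma\binom y2$, which differs by
an affine function from
\[
\frac\beta2(x+y-N)(x+y-N-3)
+\frac\gamma2\bigl(x(N-x)+y(N+3-y)\bigr).
\]
The first summand is at least $-\beta$. If a bundle is only partly taken,
the second summand is at least $\gamma(N-1)/2>\beta$. Otherwise the second
summand is zero and $x+y\in\{0,N,N+3,2N+3\}$. The first summand is then
zero for $N$ and $N+3$, and positive for the other two values. This proves
the claim.

Complete the energy with target terms for the nodes. The target is $N+3$
for each triple, $1$ for each element, and $mN+3(m-q)$ for $z$. At a zero,
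each $D_j$ supplies $N$ or $N+3$ facts. So triple $j$ keeps all three of
its element facts or none of them, and the triples that keep them form an
exact cover.

Conversely, suppose that an exact cover is given. For each of its $q$
triples, take the three element facts and the zero of size $N$ in $D_j$.
For each other triple, take the zero of size $N+3$. This set is consistent
and meets every target.
\end{proof}

\begin{lemma}\label{lem:load}
Let $\Sigma$ be a signed schema with $p(\emptyset)=0$, a loose set $X$,
and a basic positive set $W$ such that $W\subseteq X^+$ and
$W\not\subseteq X$. Then $\Rep{\Sigma}$ is strongly NP-hard.
\end{lemma}
\begin{proof}
Since $W$ is basic and $W\not\subseteq X$, the two sets are incomparable.
Given an instance of balanced partition, take the $(X,W)$-layout of the
complete bipartite graph between the indices $j\le k$ and the classes
$i\le m$. Expand the fact of $(j,i)$ into a bundle $B_{j,i}$ of size $s_j$
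over $X^+$.

Facts from different bundles with the same $j$ have agree set $X$, so they
conflict. Facts that differ in both $j$ and $i$ have agree set
$X\cap W\subsetneq W$. With $G_i=\bigcup_jB_{j,i}$, the penalty of a
consistent set is therefore
\[
p(W)\sum_i\binom{n_{G_i}}2
+\bigl(p(X^+)-p(W)\bigr)\sum_{j,i}\binom{n_{B_{j,i}}}2 .
\]
Take the target term of each $G_i$ with target $b$, and for each $j$ the
choice term of $B_{j,1},\dots,B_{j,m}$. The zeros of this energy are
exactly the assignments of the numbers to classes of sum $b$.
\end{proof}

The last two reductions rely on a positive penalty for unrelated facts.
It lets us prescribe the size of the repair.

\begin{lemma}\label{lem:bisect}
Let $\Sigma$ be a schema with $a=p(\emptyset)>0$ and two distinct basic
negative sets $U,V$. Then $\Rep{\Sigma}$ is strongly NP-hard.
\end{lemma}
\begin{proof}
Let $F$ be a graph with $2h$ vertices and $m$ edges. Take its incidence
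graph, with the vertices on the left. Add right nodes of degree one until
every left node has degree $N$, where $N\ge2h$ is the least integer with
\[
\min\{aN^2,\ |c(U)|(N-1)\}>|c(V)|\,m .
\]
In the $(U,V)$-layout there are no conflicts. A pair of facts has penalty
$a$, plus $c(U)$ if they share the left node, plus $c(V)$ if they share the
right node. Hence the following is an energy, where $u$ and $e$ range over
the vertices and the edges of $F$:
\[
\frac a2(|J|-hN)^2+\frac{|c(U)|}2\sum_un_u(N-n_u)
+\frac{|c(V)|}2\sum_en_e(2-n_e).
\]
If $J$ consists of all the facts of exactly $h$ vertices, its energy is
$|c(V)|/2$ times the number of edges cut by this bisection. For any other
$J$, either some vertex is partly taken or $|J|$ differs from $hN$ by at
least $N$. Its energy then exceeds $|c(V)|m/2$. So an optimal repair gives
a minimum bisection.
\end{proof}

\begin{lemma}\label{lem:wem}
If Simplification~3 applies to a schema $\Sigma$ and $a=p(\emptyset)>0$,
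then $\WEM$ reduces in polynomial time to $\Rep{\Sigma}$.
\end{lemma}
\begin{proof}
We may assume that the given graph has $h$ nodes on each side and no
isolated node. Let $\mu(e)$ be the weight of the edge $e$, and put
$Y=X_1^+=X_2^+\ne\att$. In the $(X_1,X_2)$-layout, expand the fact of each
edge $e$ into a bundle $B_e$ over $Y$. Its size is $2$ if $e$ is red and
$1$ if $e$ is blue.

Bundles of adjacent edges conflict. Facts of disjoint edges have agree set
$X_1\cap X_2$, which is closed and has penalty $a$. Thus the penalty is
$a\binom{|J|}2+(p(Y)-a)\sum_e\binom{n_{B_e}}2$.

Take the target term $\frac a2(|J|-h-r)^2$. For each left node, take the
choice term of the bundles of its edges, with $\kappa=a/2$. The resulting
energy is zero exactly on the unions of the bundles of perfect matchings
with $r$ red edges. On all other consistent sets it is at least $a/2$.

Finally, increase the weight of the leader of each $B_e$ by
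$\varepsilon\mu(e)$, where $\varepsilon=a/(4+4\sum_e|\mu(e)|)$. This
changes the energy of every set by less than $a/4$. So if a perfect
matching with $r$ red edges exists, every optimal repair encodes a
heaviest one.
\end{proof}

\subsection{Reductions Between Schemas}

Two reductions connect an arbitrary schema to the hard schemas above. Both
preserve strong NP-hardness. The first is the fact-wise
reduction~\cite{Kimelfeld} that is used in~\cite{LK} to undo a
simplification.

\begin{lemma}\label{lem:lift}
For every schema $\Sigma$ and every $Y\subseteq\att$, the problem
$\Rep{\Sigma/Y}$ reduces to $\Rep{\Sigma}$.
\end{lemma}
\begin{proof}
Extend every fact by one fixed constant in the attributes of $Y$, and keep
its weight. Conflicts and penalties are unchanged.
\end{proof}

The second reduction removes a positive coefficient by adding facts that
absorb its effect.

\begin{lemma}\label{lem:cancel}
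Let $\Sigma$ be a signed schema, and let $U\ne\att$ be a closed set,
possibly empty, with $c(U)>0$. Suppose that every proper subset of $U$ is
closed and has coefficient zero. Let $\Sigma'$ be the signed schema
obtained by changing $c(U)$ to zero and keeping all other coefficients.
Then $\Rep{\Sigma'}$ reduces to $\Rep{\Sigma}$.
\end{lemma}
\begin{proof}
Let $I$ be an instance of $\Sigma'$. To each $U$-group $G$, add $|G|$
clones over $U$ of one of its facts, and let $\widehat G$ be the enlarged
group. A clone has agree set $U$ with the other facts of $\widehat G$. Its
agree set with any fact outside $\widehat G$ is a proper subset of $U$. So
the clones are in no conflict, and in~\eqref{eq:groups} they affect only
the summand of $U$. It follows that
\[
\cost_{\Sigma'}(J\cap I)
+\frac{c(U)}2\sum_G\bigl(n_{\widehat G}-|G|\bigr)^2
\]
is an energy for $\Sigma$. For every choice of $J\cap I$, the second
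summand can be made zero by taking a suitable number of clones in each
group. Hence, if $J$ minimizes this energy, then $J\cap I$ is an optimal
repair under $\Sigma'$.
\end{proof}

We say that Lemma~\ref{lem:cancel} \emph{cancels} $U$. Suppose that
$p(\emptyset)=0$, and let $\mathcal F$ be a family of positive sets that is
\emph{downward closed}: every relevant subset of a member is a member. Then
all of $\mathcal F$ can be canceled, in order of increasing size. The
other relevant sets and their coefficients are not affected.

\section{Proof of Main Result}\label{sec:proof}

We first show that the hard schemas cover every case in which
$\alg{Classify}$ gets stuck.

\begin{lemma}\label{lem:stuck}
Let $\Sigma$ be a schema that is not a flow schema and to which no
simplification applies. Then $\Rep{\Sigma}$ is strongly NP-hard.
\end{lemma}
\begin{proof}
Since Simplification~2 does not apply, $\emptyset$ is closed. Since
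$\Sigma$ is not a flow schema, it has a relevant set. There are at least
two basic sets, because any attribute of a unique basic set would allow
Simplification~1.

Suppose that two basic sets are negative, and let $U$ be one of them. Then
$p(\emptyset)=p(U)-c(U)>0$, because $p(U)\ge0$. So Lemma~\ref{lem:bisect}
applies.

From now on, at most one basic set is negative. If $p(\emptyset)>0$, we
cancel $\emptyset$. This gives a signed schema with $p(\emptyset)=0$ and
with the same relevant sets and coefficients on them. If some basic set is
negative, then another is a packing set, and Lemma~\ref{lem:star}(a)
applies. If there are three basic packing sets, Lemma~\ref{lem:three}
applies. We may therefore assume that there are exactly two basic sets,
$U$ and $V$, and that both are packing sets. Three cases remain.

\begin{enumerate}
\item \emph{There is a loose set.} Choose a loose set $X$ whose closure $Y$
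is inclusion-minimal. If $U$ or $V$ is not contained in $Y$, then
Lemma~\ref{lem:star}(b) applies. So let $U\cup V\subseteq Y$. If one of
$U,V$ is hard, its closure lies within $Y$. It is then loose, and its
closure equals $Y$ by the choice of $X$.
\begin{itemize}
\item The sets $U$ and $V$ cannot both be hard, since Simplification~3
would then apply to the original schema.
\item If exactly one is hard, say $U$, then Lemma~\ref{lem:load} applies to
the loose set $U$ and the positive set $V$.
\item If both are positive and one of them is not contained in $X$, then
Lemma~\ref{lem:load} applies to $X$ and that set.
\item If both are positive and contained in $X$, then
Lemma~\ref{lem:switch}(c) applies with $S=X$ and $T=Y$.
\end{itemize}

\item \emph{There is no loose set, but there is a negative set.} Let $T$ be
an inclusion-minimal negative set, and let $\mathcal B$ be the family of
relevant sets properly contained in $T$. No key is contained in $T$, since
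$T$ is closed and $T\ne\att$. So all members of $\mathcal B$ are positive.
\begin{itemize}
\item Suppose that one of $U,V$ is not contained in $T$. Cancel
$\mathcal B$. That set remains a basic packing set, and $T$ becomes basic.
Hence Lemma~\ref{lem:star}(a) applies.
\item Suppose that $U,V\in\mathcal B$ and that $\mathcal B$ has two
distinct maximal members $U'$ and $V'$. Cancel the downward closed family
$\mathcal B\setminus\{U',V'\}$. Now $U'$ and $V'$ are basic, and
\[
p(T)=p(U')+p(V')+c(T)<p(U')+p(V').
\]
Hence Lemma~\ref{lem:switch}(a) applies.
\item Suppose that $U,V\in\mathcal B$ and that $\mathcal B$ has a unique
maximal member $S$. Then $S$ contains all members of $\mathcal B$, and it
differs from the incomparable sets $U$ and $V$. Thus
\[
p(S)\ge p(U)+p(V)+c(S)>p(U)+p(V),\qquad p(T)=p(S)+c(T)<p(S).
\]
Hence Lemma~\ref{lem:switch}(b) applies.
\end{itemize}

\item \emph{Every relevant set is positive or a key.} Since $\Sigma$ is not
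a flow schema, there are three pairwise incomparable relevant sets. Let
$\mathcal F$ be the family of relevant sets that are properly contained in
at least one of them. A key is not properly contained in any relevant set,
so $\mathcal F$ consists of positive sets. It is downward closed and
includes none of the three. After canceling $\mathcal F$, the three sets
are basic packing sets, and Lemma~\ref{lem:three} applies.
\end{enumerate}
In each case, Lemma~\ref{lem:cancel} transfers the hardness back to
$\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\alg{Classify}$ does not return \textsf{hard}. By
Lemmas~\ref{lem:flow} and~\ref{lem:step} and induction on $|\att|$,
$\alg{FindRep}$ returns an optimal repair. The recursion has depth at most
$|\att|$, which is a constant. Each call makes at most $|I|(|I|+1)$
recursive calls, and each of these shifts the weights by at most $|I|$
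times a fixed penalty. By Lemma~\ref{lem:select}, the running time is
polynomial, apart from calls to an oracle for $\WEM$. These calls occur
only under Simplification~3 with $p(\emptyset)>0$. This proves the first
statement and one direction of the second.

If the answer is \textsf{matching}, then some schema reached by
$\alg{Classify}$ satisfies the hypothesis of Lemma~\ref{lem:wem}. Repeated
use of Lemma~\ref{lem:lift} gives a reduction from $\WEM$ to
$\Rep{\Sigma}$.

If the answer is \textsf{hard}, then Lemma~\ref{lem:stuck} applies to the
last schema reached, and Lemma~\ref{lem:lift} transfers the hardness to
$\Sigma$. As $p\ge0$, we can discard the facts of nonpositive weight from
the resulting instances.

Finally, let $\Sigma$ be given by hard and soft FDs. The schema $\Sigma/Y$
is obtained by erasing $Y$ from all of them. The hard sets are found among
the left-hand sides of the hard FDs. By~\eqref{eq:coef}, each soft FD
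contributes to at most two coefficients, and these are found by computing
closures. So every iteration of $\alg{Classify}$ takes polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unary}]
The hardness is part of Theorem~\ref{thm:main}. For unary weights, the
instances of $\WEM$ that $\alg{FindRep}$ creates have polynomially bounded
edge weights. We may assume that these are nonnegative, since all perfect
matchings have the same number of edges. Let $M$ exceed their sum. Define
the size of an edge to be its weight, plus $M$ if it is red. For
$0\le t<M$, a perfect matching has total size $rM+t$ exactly when it has
$r$ red edges and weight $t$.

The path construction in Lemma~\ref{lem:select} turns the search for such a
matching into an unweighted exact matching problem, which is solvable in
randomized polynomial time~\cite{MVV}. We try all $t$, and repeat each
search enough times to make the total error probability small.
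\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:soft}]
Let $\mathcal R$ be the family that remains after the deletions. All sets
are closed, so only Simplification~1 can apply. When it removes an
attribute $A$, each relevant set $Z\ne\{A\}$ becomes $Z\setminus\{A\}$,
with the same coefficient and the same inclusions. If $\{A\}$ is relevant,
then it is contained in all the other relevant sets, and it disappears.

Hence, at every stage of $\alg{Classify}$, the relevant sets include a copy
of $\mathcal R$. If a flow schema is reached, then $\mathcal R$ satisfies
the stated condition, which is inherited by subfamilies. If the process
gets stuck, no relevant set is contained in all the others. The relevant
sets are then exactly a copy of $\mathcal R$, and they fail the condition.
The claim now follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
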